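\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\newcommand{\cx}{\mathrm{cx}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}
\title{Poincar\'e Inequalities, Convex Order and High Dimensional CLTs in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be the normalized sum of $n$ independent copies of a centered random vector of $\bbr^d$ whose Poincar\'e constant in isotropic position is $U<+\infty$. Neither log-concavity, nor boundedness, nor a density is assumed. First, we construct a coupling of $S_n$ with its Gaussian limit $Z$ such that, simultaneously for every norm,
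$\bbe\|S_n-Z\|^2\le CU n^{-1}\log(ed)\,\bbe\|Z\|^2$,
with $C$ an absolute constant. For the supremum norm, the dependence on $U$, $d$ and $n$ is sharp. Then, we replace the logarithm by a constant depending only on the cotype of the norm. It follows that a separable Banach space has finite cotype if and only if such a dimension-free bound holds for all its pregaussian vectors with $U<+\infty$. Finally, under the same assumptions, we approximate the whole random walk by a Gaussian one, with an error of order at most $(\log n)^4$.
\end{abstract}

\section*{Introduction}

A spectral gap forces a fast rate in the central limit theorem. For isotropic vectors, Courtade, Fathi and Pananjady \cite{CFP} obtained the rate $\sqrt{d/n}$ in Euclidean Wasserstein distance, and Arras and Houdr\'e \cite{AH} treated general covariance matrices by means of an anisotropic Poincar\'e constant $U$. This constant is invariant under linear changes of variables and so does not single out any norm. One may therefore ask whether it controls the Gaussian approximation in all norms, and how many summands are needed before the error is small compared with the Gaussian vector itself. The present paper shows that about $U\log(ed)$ summands are enough. For independent and identically distributed (iid) centered vectors of $\bbr^d$ with $U<+\infty$, the normalized sum $S_n$ and its Gaussian limit $Z$ admit a single coupling such that
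\begin{equation}\label{eq:intro}
\left(\bbe\|S_n-Z\|^2\right)^{1/2}\le C\sqrt{\frac{U\log(ed)}{n}}\left(\bbe\|Z\|^2\right)^{1/2}
\end{equation}
for every norm on $\bbr^d$. The reason is that the error splits into a part dominated, in the convex order, by a small multiple of $Z$ and a part with exponentially small covariance.

The first section introduces a norm on random vectors which measures this splitting. The second one derives from the Poincar\'e inequality operator bounds on all the cumulants of a sum, together with a representation formula with a dimension-free remainder. The third section contains the two coupling theorems: one for sums with identity covariance, and one, with a logarithmic loss, for arbitrary and possibly degenerate covariances. In the fourth section we deduce \eqref{eq:intro}, show that it is sharp for the supremum norm, and prove that the logarithm can be dropped exactly in spaces of finite cotype. We also obtain there, under the same Poincar\'e assumption, a strong approximation of the partial sums with a polylogarithmic error, whose exponent is not optimal. Earlier work is discussed in the remarks, and two auxiliary lemmas are proved in the Appendix.

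\section{Notations and Preliminaries}

The letters $C$ and $c$ stand for positive absolute constants which may change from line to line. The Euclidean norm and inner product of vectors and of tensors are written $|\cdot|$ and $\langle\cdot;\cdot\rangle$, and $\|\cdot\|_{\op}$ is the Euclidean operator norm. The symbol $\|\cdot\|$ is kept for an arbitrary seminorm, and $\|V\|_p=(\bbe\|V\|^p)^{1/p}$. The vectors $G,G_1,G_2,\dots$ are standard Gaussian. Unless a relation is specified, they are independent of each other and of all other random elements.

For a symmetric tensor $T$, $T(x_1,\dots,x_j)$ is its contraction with $j$ vectors, and $T(T')$ is its contraction with a tensor $T'$ of lower order. A \emph{flattening} of $T$ is a matrix obtained by dividing its indices into a nonempty group of row indices and a nonempty group of column indices. Let $[T]$ be the largest operator norm of a flattening. By symmetry, $[T]$ is the supremum of $\langle T;T_1\otimes T_2\rangle$ over symmetric tensors $T_1,T_2$ of positive orders with $|T_1|=|T_2|=1$.

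The Poincar\'e constant $C_P(X)$ of a random vector of $\bbr^d$ is the smallest constant such that, for all $f\in\mathcal C_c^\infty(\bbr^d)$,
\begin{equation}\label{eq:poinc}
\Var f(X)\le C_P(X)\,\bbe|\nabla f(X)|^2.
\end{equation}
When it is finite, $X$ has an exponential moment, and \eqref{eq:poinc} extends to smooth functions whose derivatives grow at most polynomially. Moreover, $\Cov(X)\le C_P(X)I_d$ and $C_P(BX)\le\|B\|_{\op}^2C_P(X)$ for every linear map $B$. As in \cite{AH}, for a nondegenerate covariance matrix $\Sigma$, let
\[
U_\Sigma(X)=C_P(\Sigma^{-1/2}X)
\]
be the best constant in $\Var f(X)\le U_\Sigma(X)\,\bbe\langle\Sigma\nabla f(X);\nabla f(X)\rangle$. When $\Sigma=\Cov(X)$, we write $U(X)$. Note that $U(X)\ge1$.

Recall that $V\preceq W$ in the \emph{convex order} if $\bbe\varphi(V)\le\bbe\varphi(W)$ for all convex $\varphi$. By Strassen's theorem \cite{Str}, this holds if and only if $V=\bbe[W|V]$ in some coupling. For a centered square-integrable vector $V$ and an integer $L\ge1$, set
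\[
|V|_{\cx}=\inf\{t\ge0: V\preceq tG\},\qquad |V|_{\cov}=\|\Cov(V)\|_{\op}^{1/2},
\]
\begin{equation}\label{eq:K}
K_L(V)=\inf\left\{|V'|_{\cx}+e^L|V''|_{\cov}: V=V'+V''\right\},
\end{equation}
where $V'$ and $V''$ are centered and square integrable. This is a $K$-functional in the sense of interpolation theory.

\begin{lem}\label{lem:K}
The functional $K_L$ is a norm, it depends only on the law of its argument, and $|V|_{\cov}\le K_L(V)\le\min(|V|_{\cx},e^L|V|_{\cov})$. For all $\sigma$-fields $\mathcal F$ and all linear maps $B:\bbr^d\to\bbr^{d'}$,
\[
K_L(\bbe[V|\mathcal F])\le K_L(V),\qquad K_L(BV)\le\|B\|_{\op}K_L(V).
\]
Finally, $V\preceq W$ implies $K_L(V)\le K_L(W)$.
\end{lem}

\begin{proof}
Both $|\cdot|_{\cx}$ and $|\cdot|_{\cov}$ are homogeneous and subadditive. For the first one, write $V+W$ as a convex combination of $(t+t')V/t$ and $(t+t')W/t'$. By Jensen's inequality, neither increases under conditional expectation. Under $B$, both are multiplied by at most $\|B\|_{\op}$, since a centered Gaussian vector with covariance at most $t^2I$ is dominated by $tG$. Moreover, $|\cdot|_{\cov}\le|\cdot|_{\cx}$. These properties pass to $K_L$. Conditioning on $V$ shows that $V'$ and $V''$ can be taken to be functions of $V$ in \eqref{eq:K}, so only the law of $V$ matters. The last claim follows from Strassen's theorem.
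\end{proof}

Our couplings come from the continuity equation.

\begin{lem}\label{lem:flow}
Let $(Y_\theta)_{0\le\theta\le\pi/2}$ be centered random vectors of $\bbr^d$, continuous in $L^2$ with respect to $\theta$. Let $w$ be a Borel function such that the vectors $w_\theta=w(\theta,Y_\theta)$ are centered, $\int_0^{\pi/2}\bbe|w_\theta|^2d\theta<+\infty$ and, for all $\Phi\in\mathcal C_c^\infty(\bbr^d)$ and all $\theta\in(0,\pi/2)$,
\[
\frac{d}{d\theta}\bbe\Phi(Y_\theta)=\bbe\langle w_\theta;\nabla\Phi(Y_\theta)\rangle.
\]
Then, there is a coupling $(\Xi_0,\Xi_{\pi/2})$ of the laws of $Y_0$ and $Y_{\pi/2}$ such that, for all $L\ge 1$,
\[
K_L(\Xi_{\pi/2}-\Xi_0)\le\int_0^{\pi/2}K_L(w_\theta)d\theta.
\]
\end{lem}

\begin{proof}
Under these assumptions, the superposition principle \cite[Theorem 8.2.1]{AGS} provides a process $(\Xi_\theta)$ such that each $\Xi_\theta$ has the law of $Y_\theta$ and $\Xi_{\pi/2}-\Xi_0=\int_0^{\pi/2}w(\theta,\Xi_\theta)d\theta$. This is a Bochner integral in $L^2$, where $K_L$ is a continuous norm.
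\end{proof}

For $q\in[2,+\infty)$, the cotype constant $C_q$ of a seminorm is the smallest number in $[1,+\infty]$ such that $(\sum_i\|x_i\|^q)^{1/q}\le C_q\|\sum_i\varepsilon_ix_i\|_2$ for all finite families $(x_i)$, where the $\varepsilon_i$ are independent random signs. By Minkowski's inequality and symmetrization, independent centered vectors satisfy
\begin{equation}\label{eq:cotype}
\Big(\sum_i\|V_i\|_2^q\Big)^{1/q}\le C_q\Big\|\sum_i\varepsilon_iV_i\Big\|_2\le2C_q\Big\|\sum_iV_i\Big\|_2,
\end{equation}
and the factor $2$ can be dropped if they are symmetric. Set
\begin{equation}\label{eq:chi}
\chi=\inf_{q\ge2}q\sqrt{1+\log C_q}.
\end{equation}
A Banach space has finite cotype exactly when $\chi<+\infty$, and $\chi=2$ for Hilbert spaces. By John's theorem, every seminorm on $\bbr^d$ has $C_2\le\sqrt d$, and so $\chi\le2\sqrt{\log(ed)}$.

Three classical Gaussian results are used. First, by hypercontractivity, for $1<p\le p'$,
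\begin{equation}\label{eq:hyper}
\|G\|_{p'}\le\sqrt{(p'-1)/(p-1)}\,\|G\|_p.
\end{equation}
Next, the Maurey--Pisier inequality \cite[Theorem 2.2]{P1} states that a Lipschitz map $F:\bbr^d\to\bbr^d$, with Jacobian matrix $\nabla F$, satisfies
\begin{equation}\label{eq:MP}
\|F(G_1)-\bbe F(G_1)\|_2\le\frac\pi2\|\nabla F(G_1)G_2\|_2.
\end{equation}
Finally, by Caffarelli's theorem \cite{Caf}, a probability measure with a log-concave density with respect to the standard Gaussian measure $\gamma$ is the image of $\gamma$ under a Lipschitz map $\Psi$ whose Jacobian matrix is, almost everywhere, symmetric with $0\le\nabla\Psi\le I_d$.

\section{Cumulants and Representation Formulas}

In this section and in the next one, $X_1,\dots,X_n$ are independent centered random vectors of $\bbr^d$, $\delta>0$, and
\begin{equation}\label{eq:setting}
\max_{1\le i\le n}C_P(X_i)\le\delta^2,\qquad S=\sum_{i=1}^nX_i,\qquad\Sigma=\Cov(S).
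\end{equation}
For a centered vector $X$ with $C_P(X)\le\delta^2$, let $\Lambda(\xi)=\log\bbe e^{\langle\xi;X\rangle}$, and let $\kappa_m(X)=\nabla^m\Lambda(0)$ be its cumulant tensors. Its Appell polynomials $A_k$, with values in the symmetric tensors of order $k$, are defined for small $\xi$ by
\[
e^{\langle\xi;x\rangle-\Lambda(\xi)}=\sum_{k\ge0}\langle A_k(x);\xi^{\otimes k}\rangle.
\]
Thus $A_0=1$, $A_1(x)=x$ and $\bbe A_k(X)=0$ for $k\ge1$. Differentiating in $x$, and using $\bbe Xe^{\langle\xi;X\rangle-\Lambda(\xi)}=\nabla\Lambda(\xi)$, one gets, for symmetric $T$ of order $k$ and for $j\le k$,
\begin{equation}\label{eq:appell}
\nabla^j\langle A_k;T\rangle=T(A_{k-j}),\qquad\bbe\,X\otimes A_k(X)=\frac{\kappa_{k+1}(X)}{k!}.
\end{equation}

\begin{lem}\label{lem:appell}
Let $X$ be centered with $C_P(X)\le\delta^2$.

(i) For all $k\ge1$ and all symmetric $T$ of order $k$,
\[
\bbe\langle A_k(X);T\rangle^2\le\delta^{2k-2}\bbe|T(X)|^2\le\delta^{2k}|T|^2.
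\]

(ii) Let $f$ be smooth with bounded derivatives, let $L\ge 1$ and let $r=f-\sum_{k=0}^L\langle A_k;\bbe\nabla^kf(X)\rangle$. Then,
\[
\bbe\,r(X)^2\le\delta^{2L}\,\bbe|\nabla^Lf(X)-\bbe\nabla^Lf(X)|^2.
\]
\end{lem}

\begin{proof}
If $\bbe\nabla^jg(X)=0$ for $0\le j<m$, then $m$ applications of \eqref{eq:poinc} give $\bbe g(X)^2\le\delta^{2m}\bbe|\nabla^mg(X)|^2$. By \eqref{eq:appell}, the mean of $\nabla^j\langle A_k;T\rangle(X)$ is $T$ if $j=k$ and vanishes otherwise. For (i), take $g=\langle A_k;T\rangle$ and $m=k-1$, and then use $\Cov(X)\le\delta^2I_d$. For (ii), take $g=r$ and $m=L$.
\end{proof}

From now on, $c_k=\kappa_{k+1}(S)/k!$, so that $c_1=\Sigma$. To reach all norms, every flattening of $c_k$ has to be controlled.

\begin{prop}\label{prop:cum}
Under \eqref{eq:setting}, $[c_k]\le\|\Sigma\|_{\op}(2\delta)^{k-1}$ for all $k\ge1$.
\end{prop}

\begin{proof}
Let $X$ be one of the summands. For small $\xi$ and $\zeta$,
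\[
e^{\Lambda(\xi+\zeta)-\Lambda(\xi)-\Lambda(\zeta)}=1+\sum_{\ell,m\ge1}\bbe\langle A_\ell(X);\xi^{\otimes\ell}\rangle\langle A_m(X);\zeta^{\otimes m}\rangle.
\]
Take logarithms and identify the terms of degree $\ell\ge1$ in $\xi$ and $m\ge1$ in $\zeta$. Since tensor powers span the symmetric tensors, for all symmetric $T_1,T_2$ of orders $\ell,m$,
\[
\frac{\langle\kappa_{\ell+m}(X);T_1\otimes T_2\rangle}{\ell!\,m!}=\sum_{j\ge1}\frac{(-1)^{j-1}}j\sum_{\boldsymbol\ell,\mathbf m}\bbe\langle A_{\boldsymbol\ell};T_1\rangle\langle A_{\mathbf m};T_2\rangle.
\]
Here $\boldsymbol\ell$ and $\mathbf m$ run over the compositions of $\ell$ and of $m$ into $j$ positive parts, and $A_{\boldsymbol\ell}=A_{\ell_1}(X^{(1)})\otimes\dots\otimes A_{\ell_j}(X^{(j)})$, with $X^{(1)},X^{(2)},\dots$ independent copies of $X$. Integrate successively in $X^{(j)},\dots,X^{(2)}$, applying entrywise the second bound of Lemma \ref{lem:appell} (i), and then in $X^{(1)}$, applying the first one. This gives
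\[
\bbe\langle A_{\boldsymbol\ell};T_1\rangle^2\le\delta^{2\ell-2}\bbe|T_1(X)|^2,
\]
and similarly for $T_2$. Altogether, there are at most $2^{\ell-1}2^{m-1}$ pairs of compositions. By the Cauchy--Schwarz inequality,
\[
|\langle\kappa_{\ell+m}(X);T_1\otimes T_2\rangle|\le\ell!\,m!\,(2\delta)^{\ell+m-2}\left(\bbe|T_1(X)|^2\,\bbe|T_2(X)|^2\right)^{1/2}.
\]
Now sum over $X=X_1,\dots,X_n$ and use the Cauchy--Schwarz inequality again. The result follows since cumulants are additive, $\sum_i\bbe|T(X_i)|^2\le\|\Sigma\|_{\op}|T|^2$, and $\ell!\,m!\le k!$ when $\ell+m=k+1$.
\end{proof}

Next, let $t\in[0,1]$, $s>0$, let $\Gamma\ge s^2I_d$ be a symmetric matrix, and set
\[
Y=tS+\Gamma^{1/2}G.
\]
For a given $k\ge1$, write $G=(G_1+\dots+G_k)/\sqrt k$. One integration by parts in each $G_j$ yields the following Bismut-type formula, for $g\in\mathcal C_c^\infty(\bbr^d)$:
\begin{equation}\label{eq:bismut}
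\bbe\nabla^kg(x+\Gamma^{1/2}G)=k^{k/2}\,\bbe\left[g(x+\Gamma^{1/2}G)\,\Gamma^{-1/2}G_1\otimes\dots\otimes\Gamma^{-1/2}G_k\right].
\end{equation}
Hence the centered function of $Y$ given by
\begin{equation}\label{eq:rho}
\rho_k=k^{k/2}\,\bbe\left[c_k(\Gamma^{-1/2}G_1,\dots,\Gamma^{-1/2}G_k)\,\middle|\,Y\right]
\end{equation}
satisfies $\bbe\rho_kg(Y)=c_k(\bbe\nabla^kg(Y))$.

\begin{prop}\label{prop:rep}
Under \eqref{eq:setting}, for all $L\ge1$,
\[
\bbe[S|Y]=\sum_{k=1}^Lt^k\rho_k+R_L,\qquad\text{with}\quad|R_L|_{\cov}\le\|\Sigma\|_{\op}^{1/2}\Big(\frac{\delta\sqrt L}s\Big)^L.
\]
\end{prop}

\begin{proof}
Let $g\in\mathcal C_c^\infty(\bbr^d)$, let $u$ be a unit vector and let $f(x)=\bbe g(tx+\Gamma^{1/2}G)$. Apply Lemma \ref{lem:appell} (ii) to $X_i$ and to $f_i(x)=\bbe f(x+S-X_i)$, and call $r_i$ the remainder. Note that $\bbe\nabla^kf_i(X_i)=t^k\bbe\nabla^kg(Y)$ does not depend on $i$, and that $\bbe Sg(Y)=\sum_i\bbe X_if_i(X_i)$. So, by \eqref{eq:appell},
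\[
\bbe\langle u;R_L\rangle g(Y)=\sum_{i=1}^n\bbe\langle u;X_i\rangle r_i(X_i).
\]
Let $F=\nabla^Lf(S)$. The tensors $\bbe[F|X_i]-\bbe F$ are projections of $F$ onto mutually orthogonal subspaces of $L^2$. Therefore,
\[
\sum_{i=1}^n\bbe\,r_i(X_i)^2\le\delta^{2L}\sum_{i=1}^n\bbe\big|\bbe[F|X_i]-\bbe F\big|^2\le\delta^{2L}\bbe|F|^2.
\]
The entries of $G_1\otimes\dots\otimes G_L$ are orthonormal, so \eqref{eq:bismut} and Bessel's inequality give $\bbe|F|^2\le(L/s^2)^L\bbe g(Y)^2$. By the Cauchy--Schwarz inequality,
\[
|\bbe\langle u;R_L\rangle g(Y)|\le\langle\Sigma u;u\rangle^{1/2}(\delta\sqrt L/s)^L\left(\bbe g(Y)^2\right)^{1/2}.
\]
Since $R_L$ is a square-integrable function of $Y$, the conclusion follows by density.
\end{proof}

It remains to estimate the Gaussian chaoses appearing in \eqref{eq:rho}.

\begin{lem}\label{lem:chaos}
Let $2\le k\le L$ and let $T$ be a symmetric tensor of order $k+1$. Then,
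\begin{equation}\label{eq:chaos}
k^{k/2}K_L(T(G_1,\dots,G_k))\le6(6\sqrt L)^{k-1}[T].
\end{equation}
If $k=2$ and if $V$ is centered, square integrable and independent of $G$, then
\begin{equation}\label{eq:bilinear}
K_L(T(V,G))\le18\sqrt L\,[T]\,K_L(V).
\end{equation}
\end{lem}

\begin{proof}
Assume that $T\ne0$ and let $A$ be the symmetric random matrix $T(G_1,\dots,G_{k-1})$. We first show that, for all integers $m\ge1$,
\begin{equation}\label{eq:wick}
\|\bbe A^{2m}\|_{\op}\le b^{2m},\qquad b=m^{(k-1)/2}[T].
\end{equation}
By Wick's formula, $\bbe A^{2m}$ is a sum of matrices $M_\pi$ indexed by the $(k-1)$-tuples $\pi=(\pi_1,\dots,\pi_{k-1})$ of pairings of $\{1,\dots,2m\}$, where
\[
(M_\pi)_{i_0,i_{2m}}=\sum\ \prod_{l=1}^{2m}T_{i_{l-1},i_l,j_l^1,\dots,j_l^{k-1}}.
\]
The sum runs over $i_1,\dots,i_{2m-1}$ and over the $j_l^h$, subject to $j_l^h=j_{l'}^h$ whenever $\{l,l'\}\in\pi_h$. For $0\le l\le2m$, let $O_l$ be the set of all $(h,\{l',l''\})$ with $\{l',l''\}\in\pi_h$ and $l'\le l<l''$, and let $H_l=\bbr^d\otimes(\bbr^d)^{\otimes O_l}$. Flatten the $l$-th copy of $T$ as follows: its rows are indexed by $i_{l-1}$ and by the pairs ending at $l$, and its columns by $i_l$ and by the pairs starting at $l$. Let $B_l:H_l\to H_{l-1}$ be the tensor product of this flattening with the identity on the factors indexed by $O_{l-1}\cap O_l$. Then $M_\pi=B_1\cdots B_{2m}$, so that $\|M_\pi\|_{\op}\le[T]^{2m}$. There are $(2m-1)!!\le m^m$ pairings, which proves \eqref{eq:wick}.

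Take $m=\lceil L/k\rceil\le2L/k$ and $\tau=be^{L/m}$. Write $A=A'+A''$, where $A'$ retains the eigenvalues of $A$ lying in $[-\tau,\tau]$. Conditioning on $A$ shows that $A'G_k\preceq\tau G$, while
\[
\Cov(A''G_k)=\bbe(A'')^2\le\tau^{2-2m}\bbe A^{2m}\le\tau^2e^{-2L}I_d.
\]
Thus $K_L(AG_k)\le2\tau\le2e^k(2L/k)^{(k-1)/2}[T]$. This gives \eqref{eq:chaos}, since $k\le2^{k-1}$ and $2e\le6$.

For \eqref{eq:bilinear}, write $V=V'+V''$, with $V'$ and $V''$ functions of $V$ and with $V'\preceq\tau G_1$ for some $\tau\ge 0$. By independence, $T(V',G)\preceq\tau T(G_1,G)$, and so $K_L(T(V',G))\le18\sqrt L[T]\tau$ by \eqref{eq:chaos}. Moreover, for every unit vector $u$,
\[
\bbe\langle u;T(V'',G)\rangle^2=\bbe|T(u,V'')|^2\le|T(u)|^2|V''|_{\cov}^2\le[T]^2|V''|_{\cov}^2.
\]
Adding the two bounds and optimizing over the decomposition finishes the proof.
\end{proof}

\begin{rem}
(i) Cumulant expansions of $\bbe Xf(X)$ were brought into Stein's method by Barbour \cite{Bar}. Lemma \ref{lem:appell} is a dual form of Fathi's construction of higher order Stein's kernels \cite{Fat}, and it needs no closability assumption. Bounds on Appell polynomials are also central to the recent proofs of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{BKL,BK}, which use a converse to Lemma \ref{lem:appell} (i) for log-concave measures, due to Song and Zhang. Expanding the score of a smoothed vector in Gaussian chaoses is the method of Bonis \cite{Bon}.

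(ii) The bound \eqref{eq:wick} is a version of the iterated noncommutative Khintchine inequality \cite{HP,BLNH}. Writing a tensor network as a product of operators is an idea found in \cite{MS}.
\end{rem}

\section{Gaussian Couplings in the Convex Order}

The following theorem is the central result. Its statement involves neither the dimension nor the choice of a norm.

\begin{thm}\label{thm:master}
Assume \eqref{eq:setting} with $\Sigma=I_d$. Then, there is a coupling of $S$ with a standard Gaussian vector $Z$ such that, for all integers $L\ge3$,
\[
K_L(S-Z)\le C\delta\sqrt L.
\]
In other words, for each such $L$, $S-Z=V+W$ with $V\preceq C\delta\sqrt L\,G$ and $\Cov(W)\le C\delta^2Le^{-2L}I_d$.
\end{thm}

\begin{proof}
For $s>0$, let $Y^s=S+sG$ and $h_s=\bbe[S-G/s\,|\,Y^s]$. Apply Lemma \ref{lem:flow} to $Y_\theta=S\cos\theta+G\sin\theta$, with
\[
w_\theta=\bbe[G\cos\theta-S\sin\theta\,|\,Y_\theta]=-\sin\theta\;h_{\tan\theta}.
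\]
This gives a coupling such that, for all $L$,
\begin{equation}\label{eq:length}
K_L(S-Z)\le\int_0^{+\infty}\frac s{(1+s^2)^{3/2}}K_L(h_s)ds.
\end{equation}
Fix $L\ge3$ and set $a=12\delta\sqrt L$.

\emph{Step 1: a first bound on $h_s$.} Use Proposition \ref{prop:rep} with $t=1$ and $\Gamma=s^2I_d$. Since $\rho_1=\bbe[G/s|Y^s]$, it reads $h_s=\sum_{k=2}^L\rho_k+R_L$, with $K_L(R_L)\le(a/s)^L$. By Proposition \ref{prop:cum} and \eqref{eq:chaos}, $K_L(\rho_k)\le6s^{-1}(a/s)^{k-1}$ for $2\le k\le L$. Hence, for all $s\ge2a$,
\begin{equation}\label{eq:first}
K_L(h_s)\le\frac{12a}{s^2}+\frac{a^3}{s^3},\qquad K_L(h_s-\rho_2)\le\frac{12a^2+a^3}{s^3}.
\end{equation}

\emph{Step 2: a bound on $S$.} One has $Y^s=h_s+(s+s^{-1})\bbe[G|Y^s]$ and $S=\bbe[Y^s|S]$. Take $s=1+2a$, so that $a/s^2\le1/8$. Then,
\[
K_L(S)\le s+\frac1s+\frac32+\frac18\le4+2a.
\]
If $a\ge1/4$, this already gives $K_L(S-Z)\le5+2a\le22a$. From now on, assume that $a<1/4$. Then $K_L(S)\le5$ and, for all $s>0$,
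\begin{equation}\label{eq:trivial}
K_L(h_s)\le5+1/s.
\end{equation}

\emph{Step 3: the quadratic term.} Inserting \eqref{eq:first} in \eqref{eq:length} would lose a factor $\log(1/a)$, which comes from $\rho_2$ alone. Let $s\ge3a$ and $s'=s/\sqrt2\ge2a$. Write $Y^s=Y'+s'G_2$, with $Y'=S+s'G_1$, and let $V=\bbe[G_1/s'|Y']$. The vector $\bbe[S|Y']-V$ has the law of $h_{s'}$, so that \eqref{eq:first} gives $K_L(V)\le6+24a/s^2$. Conditioning first on $(Y',G_2)$ in \eqref{eq:rho},
\[
\rho_2=\frac1{s'}\bbe[c_2(V,G_2)\,|\,Y^s].
\]
Since $V$ is independent of $G_2$ and $[c_2]\le2\delta$, \eqref{eq:bilinear} shows that $K_L(\rho_2)\le(5a/s)K_L(V)$. Together with the second bound in \eqref{eq:first}, this yields, for all $s\ge3a$,
\begin{equation}\label{eq:second}
K_L(h_s)\le\frac{30a}s+\frac{133a^2}{s^3}.
\end{equation}
Finally, by \eqref{eq:length}, \eqref{eq:trivial} and \eqref{eq:second},
\[
K_L(S-Z)\le\int_0^{3a}(5s+1)ds+\int_{3a}^{+\infty}\Big(\frac{30a}{(1+s^2)^{3/2}}+\frac{133a^2}{s^2}\Big)ds\le84a.\qedhere
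\]
\end{proof}

The coupling above follows the Ornstein--Uhlenbeck flow, as in \cite{OV,LNP}. For a general nondegenerate $\Sigma$, it can be applied to $\Sigma^{-1/2}S$, and the error bound in each direction is then proportional to the standard deviation of $S$ in that direction. For random walks, one needs an error which stays small also in the directions of large variance. The next theorem provides it, without any lower bound on $\Sigma$.

\begin{thm}\label{thm:covfree}
Assume \eqref{eq:setting}. Let $J\ge1$ and $L\ge\max(J,2)$ be integers, with $\|\Sigma\|_{\op}\le4^J\delta^2$. Then, there is a coupling, depending on $L$, of $S$ with a centered Gaussian vector $Z$ with covariance $\Sigma$ such that
\[
K_L(S-Z)\le C\delta J^2\sqrt L.
\]
\end{thm}

\begin{proof}
By scaling, $\delta=1$. Let $a=12\sqrt L$ and $s=2a$. With $S$, $Z$ and $G$ independent, set
\[
Y_\theta=S\cos\theta+Z\sin\theta+sG.
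\]
Proposition \ref{prop:rep} applies with $t=\cos\theta$ and $\Gamma=s^2I_d+\sin^2\theta\,\Sigma$. Its first order term cancels the contribution of $Z$ to the derivative in $\theta$, so that, for $\Phi\in\mathcal C_c^\infty(\bbr^d)$,
\begin{equation}\label{eq:deriv}
\frac d{d\theta}\bbe\Phi(Y_\theta)=-\sin\theta\Big(\sum_{k=2}^Lt^k\langle c_k;\bbe\nabla^{k+1}\Phi(Y_\theta)\rangle+\bbe\langle R_L;\nabla\Phi(Y_\theta)\rangle\Big).
\end{equation}
Here $K_L(R_L)\le2^J(e/24)^L\le1$. In the $k$-th term, any $k$ of the $k+1$ derivatives can be integrated by parts. We leave on $\Phi$ a derivative in a direction of smallest variance.

Fix $\theta$. For $0\le j\le J$, let $P_j$ be the spectral projection of $\Gamma$ on $[4^js^2,+\infty)$, so that $P_0=I_d$ and $P_J=0$. Set $Q_j=P_j-P_{j+1}$ and $\Pi_j=P_j\Gamma^{-1/2}$. By telescoping,
\[
I_d^{\otimes(k+1)}=\sum_{j=0}^{J-1}\sum_{l=0}^kP_{j+1}^{\otimes l}\otimes Q_j\otimes P_j^{\otimes(k-l)}.
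\]
Insert this identity between the symmetric tensors $c_k$ and $\nabla^{k+1}\Phi$, and apply \eqref{eq:bismut} to the $k$ indices which do not carry $Q_j$. This gives
\[
\langle c_k;\bbe\nabla^{k+1}\Phi(Y_\theta)\rangle=\sum_{j=0}^{J-1}\sum_{l=0}^k\bbe\langle V_{k,j,l};\nabla\Phi(Y_\theta)\rangle,
\]
where, with $c_k^{(j)}=\kappa_{k+1}(\Pi_jS)/k!$,
\[
V_{k,j,l}=k^{k/2}Q_j\Gamma^{1/2}c_k^{(j)}(P_{j+1}G_1,\dots,P_{j+1}G_l,G_{l+1},\dots,G_k).
\]
The vectors $\Pi_jX_i$ have Poincar\'e constants at most $(2^js)^{-2}$, and the covariance matrix of their sum has operator norm at most $\lambda(\theta)=(4^{-J}+\sin^2\theta)^{-1}$. By Proposition \ref{prop:cum},
\[
[c_k^{(j)}]\le\lambda(\theta)(2^{1-j}/s)^{k-1}.
\]
Moreover, $\|Q_j\Gamma^{1/2}\|_{\op}\le2^{j+1}s$, and replacing $G_i$ by $P_{j+1}G_i$ amounts to taking a conditional expectation. Hence, by \eqref{eq:chaos},
\[
K_L(V_{k,j,l})\le2^{j+1}s\cdot6\lambda(\theta)(2^{-j}a/s)^{k-1}\le12a\lambda(\theta)2^{2-k}.
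\]
Now let
\[
w_\theta=-\sin\theta\Big(R_L+\sum_{k=2}^L\sum_{j,l}t^k\,\bbe[V_{k,j,l}|Y_\theta]\Big).
\]
This is a Borel function of $(\theta,Y_\theta)$, because the conditional expectations are ratios of Gaussian convolutions. Since $\sum_{k\ge2}(k+1)2^{2-k}=8$, one has $K_L(w_\theta)\le(1+96aJ\lambda(\theta))\sin\theta$. In particular, $w_\theta$ is bounded in $L^2$, and Lemma \ref{lem:flow} applies by \eqref{eq:deriv}. Also,
\[
\int_0^{\pi/2}\lambda(\theta)\sin\theta\,d\theta\le\int_0^{2^{-J}}4^J\theta\,d\theta+\int_{2^{-J}}^{\pi/2}\frac{d\theta}{\sin\theta}\le2J.
\]
So $Y_0$ and $Y_{\pi/2}$ can be coupled with $K_L(Y_0-Y_{\pi/2})\le1+192aJ^2$. Gluing this coupling with $(S,S+sG)$ and with $(Z+sG,Z)$ adds at most $2s$ to the bound, which completes the proof.
\end{proof}

\section{Cotype and High Dimensional CLTs}

In the decomposition of Theorem \ref{thm:master}, the convex order controls every norm of $V$. The vector $W$ has a small covariance, but this alone bounds its norm only up to a dimensional factor. The next interpolation inequality removes that factor.

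\begin{prop}\label{prop:interp}
Let $\|\cdot\|$ be a seminorm on $\bbr^d$, let $q\ge2$ and let $\eta\in(0,1]$. If $V\preceq G$ and $|V|_{\cov}\le\eta$, then
\[
\|V\|_2\le14\,C_q^2\,\eta^{2/q^2}\|G\|_2.
\]
\end{prop}

\begin{proof}
The assumptions are preserved when $V$ is conditioned on a finite partition and multiplied by a number in $(0,1)$. By approximation in $L^2$, we may thus assume that $V$ takes finitely many values and that $V\preceq rG$ for some $r\in(0,1)$. By Lemma \ref{lem:HST} of the Appendix, $\gamma=\sum_v\bbp(V=v)\nu_v$, where $\nu_v$ has mean $v$ and a log-concave density with respect to $\gamma$. Let $\Psi_v$ be Caffarelli's map from $\gamma$ to $\nu_v$, and let $B$ be a standard Gaussian vector independent of $V$. Then $\Psi_V(B)$ is standard Gaussian. Set
\[
D=V+B-\Psi_V(B),\qquad M=I_d-\nabla\Psi_V(B),
\]
so that $0\le M\le I_d$. Conditioning on $V$ and using the Gaussian Poincar\'e inequality,
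\[
I_d=\Cov(V)+\bbe\Cov(\Psi_V(B)|V)\le\eta^2I_d+\bbe(I_d-M)^2\le\eta^2I_d+I_d-\bbe M.
\]
Thus $\bbe M\le\eta^2I_d$. Given $V$, the vector $D$ is a centered function of $B$ with Jacobian matrix $M$. By \eqref{eq:MP} and Lemma \ref{lem:pisier} of the Appendix,
\[
\|D\|_2\le\frac\pi2\|MG\|_2\le\frac\pi2q^{1/q}C_q\eta^{2/q}\|G\|_2\le3C_q\eta^{2/q}\|G\|_2.
\]
So adding $V$ to a Gaussian vector hardly changes its law. In particular, for every $H$ independent of $(V,B)$,
\[
\|H+V+B\|_2\le\|H+\Psi_V(B)\|_2+\|D\|_2=\|H+B\|_2+\|D\|_2.
\]
Let $m=\lceil\eta^{-2/q}\rceil\le2\eta^{-2/q}$ and let $V_1,\dots,V_m$ be independent copies of $V$, independent of $B$. By Jensen's inequality and $m$ applications of the last bound,
\[
\Big\|\sum_{i=1}^mV_i\Big\|_2\le\Big\|\sum_{i=1}^mV_i+B\Big\|_2\le\|G\|_2+m\|D\|_2\le7C_q\|G\|_2.
\]
By \eqref{eq:cotype}, the left-hand side is at least $m^{1/q}\|V\|_2/(2C_q)$, and the result follows.
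\end{proof}

\begin{lem}\label{lem:tail}
Let $\|\cdot\|$ be a seminorm on $\bbr^d$, let $p,q\ge2$, $r\ge1$, $b>0$, and let $L\ge q^2(pr+\log C_q)$ be an integer. Let $W$ be centered, with $|W|_{\cov}\le be^{-L}$ and $K_{2^jL}(W)\le2^jb$ for all $j\ge1$. Then,
\[
\|W\|_p\le Cbe^{-r}\|G\|_p.
\]
\end{lem}

\begin{proof}
For $j\ge0$, choose $W=V_j+W_j$ with $|V_j|_{\cx}+e^{2^jL}|W_j|_{\cov}\le2^{j+1}b$ and $V_0=0$. Let $\Delta_j=V_{j+1}-V_j=W_j-W_{j+1}$ and $b_j=6\cdot2^jb$. Then $W=\sum_{j\ge0}\Delta_j$ in $L^2$, $\Delta_j\preceq b_jG$ and $|\Delta_j|_{\cov}\le b_je^{-2^jL}$. Proposition \ref{prop:interp} and the assumption on $L$ give
\[
\|\Delta_j\|_2\le14\,b_je^{-2^{j+1}pr}\|G\|_2.
\]
On the other hand, $\|\Delta_j\|_{2p}\le b_j\|G\|_{2p}\le\sqrt3\,b_j\|G\|_p$ by \eqref{eq:hyper}. By H\"older's inequality,
\[
\|\Delta_j\|_p\le\|\Delta_j\|_2^{\frac1{p-1}}\|\Delta_j\|_{2p}^{\frac{p-2}{p-1}}\le14\,b_je^{-2^{j+1}r}\|G\|_p.
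\]
It remains to sum over $j$.
\end{proof}

We can now state the central limit theorem in its general form.

\begin{thm}\label{thm:norm}
Let $X_1,\dots,X_n$ be independent centered random vectors of $\bbr^d$ whose sum $S$ has a nondegenerate covariance matrix $\Sigma$. Assume that $U_\Sigma(X_i)\le\delta^2$ for all $i$. Then, there is a coupling of $S$ with a centered Gaussian vector $Z$ with covariance $\Sigma$ such that, for every seminorm on $\bbr^d$ and all $p,q\in[2,+\infty)$,
\[
\|S-Z\|_p\le C\,\delta\,q\sqrt{p+\log C_q}\;\|Z\|_p.
\]
\end{thm}

\begin{proof}
The statement is invariant under linear isomorphisms, so assume that $\Sigma=I_d$ and take the coupling of Theorem \ref{thm:master}. Let $L=\lceil q^2(p+\log C_q)\rceil$. For a suitable $b=C\delta\sqrt L$, one has $K_{2^jL}(S-Z)<2^{j/2}b$ for all $j\ge0$. Write $S-Z=V+W$ with $|V|_{\cx}+e^L|W|_{\cov}\le b$. Then $\|V\|_p\le b\|G\|_p$. Moreover, $K_{2^jL}(W)\le(1+2^{j/2})b$, so Lemma \ref{lem:tail}, with $r=1$ and with $2b$ in place of $b$, gives $\|W\|_p\le Cb\|G\|_p$.
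\end{proof}

\begin{cor}\label{cor:iid}
Let $X$ be a centered random vector of $\bbr^d$ with a nondegenerate covariance matrix $\Sigma$ and with $U=U(X)<+\infty$. Let $S_n=n^{-1/2}\sum_{i=1}^nX_i$, where the $X_i$ are independent copies of $X$. Then, for each $n\ge1$, there is a coupling of $S_n$ with a centered Gaussian vector $Z$ with covariance $\Sigma$ such that, for every seminorm, and with $\chi$ as in \eqref{eq:chi},
\[
\|S_n-Z\|_2\le C\chi\sqrt{\frac Un}\,\|Z\|_2\le2C\sqrt{\frac{U\log(ed)}n}\,\|Z\|_2.
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:norm} to the vectors $X_i/\sqrt n$, with $\delta^2=U/n$ and $p=2$.
\end{proof}

The dependence on the three parameters cannot be improved.

\begin{prop}\label{prop:sharp}
Let $d\ge1$, let $\alpha\in(0,1]$ and let $\|\cdot\|$ be the supremum norm. Let $X$ have independent coordinates distributed as $(\zeta-\alpha)/\sqrt\alpha$, where $\zeta$ is a gamma variable with shape $\alpha$ and scale $1$. Then $1/\alpha\le U(X)\le4/\alpha$ and, for any couplings of $S_n$ with a standard Gaussian vector $Z$,
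\[
\liminf_{n\to+\infty}\sqrt n\,\bbe\|S_n-Z\|\ge c\sqrt{U(X)\log(ed)}\,\|Z\|_2.
\]
\end{prop}

\begin{proof}
Since $\alpha\le1$, $\bbp(\zeta>x)$ is at most the density of $\zeta$ at $x>0$. So, if $f$ is smooth and Lipschitz with $f(0)=0$,
\[
\bbe f(\zeta)^2=2\int_0^{+\infty}f(x)f'(x)\bbp(\zeta>x)dx\le2\,\bbe|f(\zeta)f'(\zeta)|.
\]
Hence $C_P(\zeta)\le4$, while the test function $x^2$ gives $C_P(\zeta)\ge1$. The bounds on $U(X)$ follow by tensorization.

Let $\psi_n$ be the increasing map sending the standard normal law to the law of a coordinate of $S_n$, which is a standardized gamma law with shape $n\alpha$. The classical Cornish--Fisher expansion of its quantiles gives $\sqrt{n\alpha}(\psi_n(z)-z)\to(z^2-1)/3$ for all $z\in\bbr$. Let $Z^*$ be the largest coordinate of $Z$. The largest coordinate of $S_n$ has the law of $\psi_n(Z^*)$. The maximum is $1$-Lipschitz and the monotone coupling is optimal on the line, so $\bbe\|S_n-Z\|\ge\bbe|\psi_n(Z^*)-Z^*|$. By Fatou's lemma,
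\[
\liminf_{n\to+\infty}\sqrt n\,\bbe\|S_n-Z\|\ge\frac{\bbe|(Z^*)^2-1|}{3\sqrt\alpha}\ge\frac{c\log(ed)}{\sqrt\alpha}.
\]
Since $\|Z\|_2\le C\sqrt{\log(ed)}$, the result follows.
\end{proof}

We turn to the approximation of all the partial sums at once.

\begin{thm}\label{thm:KMT}
Let $X$, $\Sigma$ and $U$ be as in Corollary \ref{cor:iid}. Fix $n\ge2$ and a seminorm on $\bbr^d$. Then, one can construct on the same probability space iid copies $X_1,\dots,X_n$ of $X$ and iid centered Gaussian vectors $Z_1,\dots,Z_n$ with covariance $\Sigma$ such that
\[
\Big(\bbe\max_{1\le k\le n}\Big\|\sum_{i=1}^k(X_i-Z_i)\Big\|^2\Big)^{1/2}\le C\chi\sqrt U\,(\log n)^4\,\|Z_1\|_2.
\]
\end{thm}

\begin{proof}
Assume without loss of generality that $\Sigma=I_d$ and that $n=2^m$. Fix $q\ge2$ and let $L=\lceil q^2(4m+\log C_q)\rceil$. Let $\mathcal D$ be the family of dyadic intervals of $\{1,\dots,n\}$, singletons included, and let
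\[
\mathbf X_i=(\mathbf 1_{i\in I}X_i)_{I\in\mathcal D}\in(\bbr^d)^{\mathcal D}.
\]
Each $i$ lies in $m+1$ intervals, so $C_P(\mathbf X_i)\le\delta^2:=(m+1)U$. The covariance matrix of $\sum_i\mathbf X_i$ has operator norm at most $n\delta^2$. Theorem \ref{thm:covfree}, with $J=m$, therefore couples $(\sum_{i\in I}X_i)_{I\in\mathcal D}$ with $(\sum_{i\in I}Z_i)_{I\in\mathcal D}$. Through the singletons, this is a coupling of $(X_i)$ with $(Z_i)$.

Let $D_k=\sum_{i\le k}(X_i-Z_i)$. The set $\{1,\dots,k\}$ is a disjoint union of at most $m$ dyadic intervals, and adding the corresponding components is a linear map of operator norm at most $\sqrt m$. Thus $D_k=V_k+W_k$, with
\[
|V_k|_{\cx}+e^L|W_k|_{\cov}\le b:=Cm^3\sqrt{UL}.
\]
By \eqref{eq:hyper},
\[
\left(\bbe\max_k\|V_k\|^2\right)^{1/2}\le n^{1/(m+1)}b\,\|G\|_{m+1}\le2b\sqrt m\,\|G\|_2.
\]
Next, Theorem \ref{thm:master} shows that $K_{L'}(X_1+\dots+X_k)\le\sqrt k+C\sqrt{UL'}$ for all $L'\ge3$. This concerns only the law of the sum, so it also holds in the present coupling. Hence, for all $j\ge1$,
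\[
K_{2^jL}(W_k)\le b+2\sqrt n+C\sqrt{2^jUL}\le2^jC\sqrt n\,b.
\]
Lemma \ref{lem:tail}, with $p=2$ and $r=2m$, gives $\|W_k\|_2\le C\sqrt n\,be^{-2m}\|G\|_2$, and so
\[
\left(\bbe\max_k\|W_k\|^2\right)^{1/2}\le Cnbe^{-2m}\|G\|_2\le Cb\|G\|_2.
\]
Finally, $b\sqrt m\le Cq\sqrt{1+\log C_q}\,\sqrt U\,m^4$. Choosing $q$ nearly optimal in \eqref{eq:chi} ends the proof.
\end{proof}

These bounds pass to infinite dimension. Let $E$ be a separable Banach space. A random vector $X$ of $E$ is \emph{pregaussian} if $f(X)$ is centered and square integrable for all $f\in E^*$, and if there is a centered Gaussian vector $Z$ of $E$ with the same covariance. This is necessary for the central limit theorem \cite[Chapter 10]{LT}. For such an $X$, let $U(X)$ be the supremum of $C_P(f_1(X),\dots,f_k(X))$ over all $k$ and all $f_1,\dots,f_k\in E^*$ for which the $f_j(X)$ are orthonormal. In finite dimension, this agrees with the previous definition.

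\begin{thm}\label{thm:banach}
For a separable Banach space $E$, the following are equivalent.

(i) $E$ has finite cotype.

(ii) There is $K<+\infty$ such that, for every pregaussian $X$ with $U(X)<+\infty$ and every $n\ge1$, $S_n$ and $Z$ can be coupled so that
\[
\|S_n-Z\|_2\le K\sqrt{U(X)/n}\;\|Z\|_2.
\]

(iii) There is $K<+\infty$ such that, for every such $X$ and every $n\ge2$, iid copies $(X_i)$ of $X$ and iid copies $(Z_i)$ of $Z$ can be coupled so that
\[
\Big(\bbe\max_{1\le k\le n}\Big\|\sum_{i=1}^k(X_i-Z_i)\Big\|^2\Big)^{1/2}\le K\sqrt{U(X)}\,(\log n)^4\|Z\|_2.
\]
When (i) holds, one can take $K=C\chi$.
\end{thm}

\begin{proof}
Assume (i). Choose $f_j\in E^*$ such that the $\xi_j=f_j(X)$ form an orthonormal basis of the closure of $\{f(X):f\in E^*\}$ in $L^2$. The $g_j=f_j(Z)$ are independent standard normal variables and, with $x_j=\bbe g_jZ$, the series $\sum_jg_jx_j$ converges to $Z$ in $L^2(E)$ \cite[Chapter 3]{LT}. For a finite set $A$ of indices, the cotype constants of the seminorm $y\mapsto\|\sum_{j\in A}y_jx_j\|$ are at most those of $E$. By Corollary \ref{cor:iid} with $n=1$,
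\[
\Big\|\sum_{j\in A}\xi_jx_j\Big\|_2\le\left(1+C\chi\sqrt{U(X)}\right)\Big\|\sum_{j\in A}g_jx_j\Big\|_2.
\]
Thus $\sum_j\xi_jx_j$ converges in $L^2(E)$. Its sum is $X$, because $f(x_j)=\bbe\xi_jf(X)$ for all $f\in E^*$. Corollary \ref{cor:iid} and Theorem \ref{thm:KMT} give (ii) and (iii) for the truncated series. The bounds pass to the limit by the triangle inequality for the $2$-Wasserstein distance, respectively on $E$ and on $E^n$ with the norm $\max_k\|y_1+\dots+y_k\|$.

Conversely, either (ii) with $n=1$ or (iii) with $n=2$ gives a constant $K'$ such that $\|X\|_2\le K'\|Z\|_2$ whenever $U(X)\le4$. If $E$ does not have finite cotype, then it contains a $2$-isomorphic copy of $\ell_\infty^d$ for every $d$, by the Maurey--Pisier theorem \cite{MP}. In $\ell_\infty^d$, the vector of Proposition \ref{prop:sharp} with $\alpha=1$ satisfies $\|X\|_2\ge\log d-1$ and $\|Z\|_2\le C\sqrt{\log(ed)}$. This is a contradiction for large $d$.
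\end{proof}

\begin{rem}
(i) For the Euclidean norm, the iid bound of \cite{AH} in $1$-Wasserstein distance is $\|\Sigma^{-1/2}\|_{\op}|\Sigma|\sqrt{(U-1)/n}$, where $|\Sigma|$ is the Hilbert--Schmidt norm. It extends the isotropic bound $\sqrt{d(U-1)/n}$, proved in \cite{CFP} in $2$-Wasserstein distance. Corollary \ref{cor:iid} gives $C\sqrt{U\operatorname{Tr}(\Sigma)/n}$, and $\sqrt{\operatorname{Tr}(\Sigma)}\le\|\Sigma^{-1/2}\|_{\op}|\Sigma|$. Since $U-1$ is replaced by $U$, our results do not contain the stability estimates of these two papers.

(ii) Other high dimensional Wasserstein bounds, under boundedness, moment or log-concavity assumptions, are found in \cite{Bon,EMZ,FK,FSWW}. They concern the Euclidean norm, and converting them to another norm can cost a power of $d$. Moment assumptions cannot replace the Poincar\'e assumption in Theorem \ref{thm:banach}: for bounded vectors of $\ell_2$, the Wasserstein convergence can be arbitrarily slow \cite[Remark 2.2]{FSWW}.

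(iii) The closest results for general norms assume log-concavity. Comparisons between $\bbe\|X\|$ and $\bbe\|Z\|$ are due to Eldan and Lehec \cite{EL} and to Bizeul and Klartag \cite{BiK}; see \cite{Biz} for sharp geometric versions. For sums of log-concave vectors, the preprint \cite{RH} proves convex order comparisons with Gaussian vectors up to exponentially small errors, and two-sided bounds on expected norms. To the best of our knowledge, under the Poincar\'e inequality alone, neither \eqref{eq:intro} nor the dimension-free rate in all spaces of finite cotype has appeared in the literature.

(iv) In fixed dimension, the optimal error in the strong approximation is of order $\log n$, by the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} and its extension by Zaitsev \cite{Zai}, whose constants are polynomial in $d$. The exponent $4$ in Theorem \ref{thm:KMT} is therefore not optimal in fixed dimension. What the theorem adds is an arbitrary norm and a dependence on the space through $\chi$ only. For the Euclidean norm and under a fourth moment condition, a dimension-free error of order $n^{1/4}\log n$ is obtained in \cite[Theorem 2.3]{FSWW}. The dyadic factorization of partial sums used above is the classical one of Rademacher and Menshov. We do not know whether $(\log n)^4$ can be replaced by $\log n$ in Theorem \ref{thm:banach}.
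\end{rem}

\begin{rem}
(i) The last remark of \cite{AH} asks whether $U$ is bounded over log-concave laws. This is the KLS conjecture, now a theorem: $U(X)\le C$ for every log-concave $X$ \cite[Theorem 1.1]{BKL} (see also \cite{BK}). None of the proofs above uses this result. With it, $U$ can be replaced by an absolute constant in Corollary \ref{cor:iid} and Theorem \ref{thm:KMT} for all centered log-concave vectors, and in Theorem \ref{thm:banach} for the pregaussian ones.

(ii) The assumption $U\le C$ also covers singular laws with nonconvex support. For example, let $O_1,O_2,\dots$ be independent and Haar distributed on $SO(N)$, $N\ge3$. As vectors of $\bbr^{N^2}$, they are centered, with covariance $N^{-1}I_{N^2}$ and Poincar\'e constant at most $C/N$. Let $Z$ be an $N\times N$ matrix with independent centered normal entries of variance $1/N$, so that $\bbe\|Z\|_{\op}^2\le C$. Corollary \ref{cor:iid} gives a coupling such that
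\[
\bbe\Big\|\frac1{\sqrt n}\sum_{i=1}^nO_i-Z\Big\|_{\op}^2\le\frac{C\log N}n.
\]
\end{rem}

\section{Appendix}

The first lemma is due to Hua, Song and Tudose \cite[Proposition 3.3]{HST}, who also combine it with Caffarelli's theorem. We recall their argument for completeness.

\begin{lem}\label{lem:HST}
Let $V$ take the values $v_1,\dots,v_m$ with positive probabilities $p_1,\dots,p_m$, and assume that $V\preceq rG$ for some $r\in(0,1)$. Then, $\gamma=\sum_jp_j\nu_j$, where each $\nu_j$ is a probability measure with mean $v_j$ and with a log-concave density with respect to $\gamma$.
\end{lem}

\begin{proof}
By Strassen's theorem, $V=\bbe[rG_1|V]$ in some coupling. Let $G=rG_1+\sqrt{1-r^2}G_2$, with $G_2$ independent of $(V,G_1)$. The functions $w_j(x)=\bbp(V=v_j|G=x)$ are positive, add up to $1$, and satisfy $\bbe w_j(G)=p_j$ and $\bbe Gw_j(G)=p_jv_j$. For affine functions $\ell_1,\dots,\ell_m$, set
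\[
F(\ell)=\bbe\Big[\log\sum_je^{\ell_j(G)}-\sum_jw_j(G)\ell_j(G)\Big]\ge\bbe\Big[\max_j\ell_j(G)-\sum_jw_j(G)\ell_j(G)\Big].
\]
Adding the same affine function to all the $\ell_j$ does not change $F$. On the subspace $\{\ell_1=0\}$, the right-hand side is continuous, positively homogeneous and positive away from the origin. Hence $F$ has a global minimizer. At this point, the first order conditions say that $f_j=e^{\ell_j}/\sum_ie^{\ell_i}$ satisfies $\bbe f_j(G)=p_j$ and $\bbe Gf_j(G)=p_jv_j$. Each $f_j$ is log-concave, so $\nu_j=p_j^{-1}f_j\gamma$ has the required properties.
\end{proof}

The second lemma adapts Pisier's factorization argument for operators with values in a space of finite cotype \cite{P2}.

\begin{lem}\label{lem:pisier}
Let $\|\cdot\|$ be a seminorm on $\bbr^d$ and let $q\ge2$. Let $M$ be a random symmetric matrix, independent of $G$, with $0\le M\le I_d$. Then,
\[
\|MG\|_2\le q^{1/q}C_q\|\bbe M\|_{\op}^{1/q}\|G\|_2.
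\]
\end{lem}

\begin{proof}
For a deterministic $d\times d$ matrix $A$, let $N(A)=\|AG\|_2$. Call a finite family $(A_i)$ admissible if $\sum_iA_iA_i^T\le I_d$, and let $\beta$ be the supremum of $(\sum_iN(A_i)^q)^{1/q}$ over admissible families. For such a family, $\sum_iA_iG_i\preceq G$, so \eqref{eq:cotype} gives $\beta\le C_q\|G\|_2$. We may assume that $\beta>0$.

Let $\varepsilon\in(0,1)$ and choose an admissible family whose value is at least $(1-\varepsilon)\beta$. The seminorm
\[
\sigma(B)=\beta^{-1}\Big(\sum_iN(BA_i)^q\Big)^{1/q}
\]
satisfies $\sigma(B)\le\|B\|_{\op}$, because $(BA_i)$ is admissible when $\|B\|_{\op}\le1$. By the Hahn--Banach theorem, there is a linear form $\phi\le\sigma$ with $\phi(I_d)=\sigma(I_d)\ge1-\varepsilon$.

Let $0\le A\le I_d$. Since $(I_d-A)^2+A^2\le I_d$, the matrices $(I_d-A)A_i$ together with $A$ form an admissible family. Therefore,
\[
\frac{N(A)^q}{\beta^q}\le1-\sigma(I_d-A)^q\le q\left(1-\phi(I_d-A)\right)\le q\left(\varepsilon+\phi(A)\right).
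\]
Take $A=M$, integrate, and use $\phi(\bbe M)\le\|\bbe M\|_{\op}$. Letting $\varepsilon\to0$ gives $\bbe N(M)^q\le q\beta^q\|\bbe M\|_{\op}$. Since $\|MG\|_2\le(\bbe N(M)^q)^{1/q}$, the lemma is proved.
\end{proof}

\end{document}
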